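# A Sharp Step-Size Threshold for Learning Unnormalized Models via Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

MECO (Jiang et al., 2023) maximizes the likelihood of an unnormalized model while tracking the partition function by a moving average of importance weights. It uses no projection, and its guarantees rest on global bounds that exponential families violate. We ask for which step sizes $t^{-a}$ it converges on these families, and find that the answer depends on the dimension of the data. On a closed $d$-dimensional manifold, we show that (1) MECO converges almost surely from every initial state if $a>\max\{1/2,\,d/(d+2)\}$ and the learning rate is a small multiple of the averaging rate; (2) if $a<d/(d+2)$, then for almost every data mean it escapes to infinity with positive probability, even when started at the solution with the fitted model as noise. We also show that escape is almost sure under constant step sizes, and that a logarithmic gradient weight removes the threshold.

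## 1 Introduction

We study maximum likelihood estimation for a model $p(x;\theta)=p_0(x;\theta)/Z(\theta)$ with an intractable partition function $Z$. Given a noise distribution $q$, we have $Z(\theta)=\mathbb E_q\,w(z;\theta)$ with $w=p_0/q$. The MECO algorithm of Jiang et al. (2023) keeps a moving average of these weights and substitutes it for $Z$ in the gradient. The same device is used in mutual information estimation (Belghazi et al., 2018) and contrastive learning (Yuan et al., 2022).

Jiang et al. state almost sure convergence for all Robbins–Monro step sizes ($\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$), and infer that the noise influences the speed but not the limit. They assume that $Z$ is globally Lipschitz and that the weights have uniformly bounded variance. In an exponential family, however, $Z$ grows exponentially, and nothing confines the iterates. So even for convex problems a basic question is unanswered: *for which step sizes does MECO find the maximum likelihood estimate?* Our contributions are as follows.

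1. We identify a geometric exponent $\rho$ of the model and prove that the critical step-size exponent is $\rho/(1+\rho)$. It equals $d/(d+2)$ on closed manifolds and $d/(d+1)$ on the cube. In particular, $1/t$ is the only power schedule that is safe in every dimension.
2. We prove that with constant step sizes MECO diverges almost surely on continuous families with bounded features. In Gaussian mean estimation it diverges with positive probability for every $a<1$.
3. We trace the failure to the gradient weight, and give a modified weight that converges for all Robbins–Monro schedules in every dimension.

## 2 Related Work

### 2.1 Stochastic Compositional Optimization

Moving-average methods go back to SCGD (Wang et al., 2017) and NASA (Ghadimi et al., 2020), whose analyses need a Lipschitz inner function and bounded variances. For log-expectation-exp objectives, the sharpest results we know are those of Wei et al. (2026), Gladin et al. (2026) and Iashchinskaia & Gladin (2026). The first assumes that the log-weights lie in a fixed interval, and the other two project onto a compact set. These works give finite-time rates, which we do not, but they do not cover unconstrained exponential families. To our knowledge, neither global convergence nor divergence of MECO was known in that setting.

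### 2.2 Stability of Stochastic Approximation

Younes (1988) proved convergence of an unprojected MCMC-based likelihood method with small steps of order $1/t$. He weighed the possible growth of the iterates against the deterioration of the sampler; see also Andrieu & Vihola (2014). We borrow this strategy, and show that for MECO the resulting exponent cannot be improved. Lemaire & Pagès (2010) treat an instability in the different problem of optimizing an importance sampler.

Our Lyapunov function combines the softplus potential of Gladin et al. (2026) with the usual heavy-ball energy and cross term (see Gadat et al., 2018). Our divergence proof uses two classical ideas: a sum of too few importance weights is dominated by its largest terms (Derrida, 1981; Chatterjee & Diaconis, 2018), and records can be counted in the presence of a trend (Ballerini & Resnick, 1985).

## 3 The Method

We consider exponential families, for which
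$$w(z;\theta)=\exp\big(\theta^\top\phi(z)+\psi(z)\big),\qquad \theta\in\mathbb R^k .$$
Here $\phi$ is the feature map and $e^\psi$ is the ratio of the base density to $q$. Let $\mu$ be the mean of $\phi$ over the finite training set. Up to a constant, the negative log-likelihood is $\mathcal L(\theta)=\log Z(\theta)-\mu^\top\theta$.

MECO starts from a state $(\theta_1,u_0,v_0)$ with $u_0>0$. At step $t$ it independently draws a training point $x_t$ and a noise point $z_t\sim q$, sets $w_t=w(z_t;\theta_t)$, and computes
$$
\begin{aligned}
u_t&=(1-\gamma_t)u_{t-1}+\gamma_tw_t, & g_t&=\frac{w_t}{u_t}\phi(z_t)-\phi(x_t),\\
v_t&=(1-\beta_t)v_{t-1}+\beta_tg_t, & \theta_{t+1}&=\theta_t-\eta_tv_t .
\end{aligned}
$$
As in the analysis of Jiang et al., the three step sizes are proportional:
$$\gamma_t=\gamma_0(t+t_0)^{-a}<1,\qquad \beta_t=b\gamma_t\le1,\qquad \eta_t=c\gamma_t ,$$
where $0\le a\le1$, $t_0\ge0$ and $\gamma_0,b,c>0$. We write $\Gamma_t=\sum_{i\le t}\gamma_i$.

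The central quantity is the *share* of the newest sample in the average, $s_t=\gamma_tw_t/u_t\in(0,1)$. It satisfies
$$-\log(1-s_t)=\log u_t-\log u_{t-1}-\log(1-\gamma_t).\tag{1}$$

**Difference from self-normalized importance sampling:** Self-normalized weights sum to one. By (1), the moving average instead regulates the sum of the terms $-\log(1-s_t)$, whereas the gradient uses $s_t$. The two nearly agree when all shares are small. When rare samples dominate the average, the noise term of the gradient loses mass and can no longer balance the data term.

## 4 Theoretical Analysis

We first locate the threshold, then compute it for concrete models, and finally remove it. All proofs are in the appendix.

### 4.1 Convergence and Divergence of MECO

Let $\mathcal H$ be the convex hull of the support of $\phi(z)$, $z\sim q$.

**Assumption 1.** We have $k\ge2$, $\|\phi\|\le G$ and $|\psi|\le B$, and $\mu$ is an interior point of $\mathcal H$.

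**Remark:** It follows that $\mathcal L$ is strictly convex, coercive, $2G$-Lipschitz and $G^2$-smooth. We denote its minimizer by $\hat\theta$ and its minimum by $\mathcal L^*$.

**Definition 1.** For a unit vector $\mathbf e$, let $h(\mathbf e)=\max_{\mathbf y\in\mathcal H}\mathbf e^\top\mathbf y$. The *cap probability* at depth $y$ is $\mathrm{cap}(\mathbf e,y)=q\big(\mathbf e^\top\phi\ge h(\mathbf e)-y\big)$.

**Assumption 2.** There are $\rho,\kappa>0$ such that $\mathrm{cap}(\mathbf e,y)\ge\kappa y^\rho$ for all unit $\mathbf e$ and all $0<y\le1$.

We say that $\rho$ is *attained at* $\mu\ne0$ if, in addition, $\mathrm{cap}(\mathbf e,y)\le Cy^\rho$ for all $y>0$ and all unit $\mathbf e$ in a neighborhood of $\mu/\|\mu\|$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $cG^2<1$, and let
$$\max\Big\{\frac12,\ \frac{\rho}{1+\rho}\Big\}<a\le1 .$$
Then from every initial state, $(\theta_t,u_t,v_t)\to(\hat\theta,Z(\hat\theta),0)$ almost surely.

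**Theorem 2.** Let Assumptions 1 and 2 hold with $\rho$ attained at $\mu\neq0$, and let $0\le a<\rho/(1+\rho)$. Then for all $b,c$ and from every initial state, the event
$$\theta_t/\Gamma_t\to c\mu\tag{2}$$
has positive probability. On this event $\mathcal L(\theta_t)\to\infty$. If $\theta_1$ is replaced by $\theta_1+R\mu$, its probability tends to one as $R\to\infty$. The same holds without momentum, that is, for $\beta_t\equiv1$.

**Remark:** The limit (2) is what one obtains by deleting the partition function from the objective. The exponent has a simple interpretation. By time $t$ the iterate can travel a distance of order $\Gamma_t$. There the model concentrates on a set of noise probability $\Gamma_t^{-\rho}$, while the average remembers about $1/\gamma_t$ samples. The theorems separate the cases $\gamma_t\Gamma_t^\rho\to0$ and $\gamma_t\Gamma_t^\rho\to\infty$.

In practice the step sizes are usually constant. Escape is then certain.

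**Theorem 3.** Let Assumption 1 hold with $\mu\ne0$, and suppose that the law of $\phi(z)$, $z\sim q$, gives mass zero to every affine hyperplane. For any constant $\gamma\in(0,1)$, $\beta\in(0,1]$ and $\eta>0$, and from every initial state, $\theta_t/t\to\eta\mu$ almost surely.

### 4.2 The Role of the Dimension and the Noise Distribution

**Corollary 1.** Let Assumption 1 hold, and let $q$ have a density bounded above and away from zero. Then Assumption 2 holds as follows.

| Sample space and features | $\rho$ | Attained at | Critical $a$ |
|---|---|---|---|
| Closed $d$-manifold, $\phi$ a smooth immersion | $d/2$ | Lebesgue-a.e. $\mu$ | $d/(d+2)$ |
| Sphere $S^d$, $\phi(x)=x$ | $d/2$ | every $\mu\ne0$ | $d/(d+2)$ |
| Cube $[0,1]^d$, $d\ge2$, $\phi(x)=x$ | $d$ | every $\mu$ | $d/(d+1)$ |

On a finite sample space it holds for every $\rho>0$, so Theorem 1 covers all $a\in(1/2,1]$.

**Remark:** On closed manifolds, the Robbins–Monro conditions thus suffice for power schedules exactly when $d\le2$. They fail for the von Mises–Fisher model on $S^3$ with uniform noise and $a=0.55$. On $[0,1]^{784}$ the critical exponent is $784/785$.

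Multiplying $q$ by a factor bounded above and below does not change $\rho$. Hence even the choice $q=p(\cdot\,;\hat\theta)$ leaves the threshold where it is.

### 4.3 Removing the Threshold

Identity (1) suggests using $-\log(1-s_t)$ in place of $s_t$. We keep the update of $u_t$, drop the momentum, and set
$$\theta_{t+1}=\theta_t-\eta_t\Big(\frac{-\log(1-s_t)}{\gamma_t}\,\phi(z_t)-\phi(x_t)\Big).\tag{3}$$

**Theorem 4.** Let Assumption 1 hold, with $|\psi|\le B$ weakened to $\psi$ finite and $\mathbb E_qe^{2\psi}<\infty$. Let $\gamma_t\in(0,1)$ be any deterministic Robbins–Monro sequence, and let $\eta_t=c\gamma_t$ with $cG^2<1$. Then under (3), $(\theta_t,u_t)\to(\hat\theta,Z(\hat\theta))$ almost surely from every initial state.

**Remark:** Theorem 2 also covers $\beta_t\equiv1$, so the improvement is due to the weight alone.

## 5 Case Study: Gaussian Mean Estimation

Jiang et al. illustrate MECO with $p_0(x;\theta)=e^{\theta x-x^2/2}$ and $q=N(\theta_q,1)$. The feature $\phi(x)=x$ is unbounded, and the model behaves as if $\rho=\infty$.

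**Proposition 1.** In this model, suppose that the sample mean $\mu$ is nonzero. Then the conclusions of Theorem 2 hold for every $a\in[0,1)$ and every $\theta_q$, including $\theta_q=\mu$.

**Remark:** This does not contradict the theorems of Jiang et al., whose assumptions fail here. It shows that those assumptions cannot be replaced by positivity of the noise density, even for a strongly convex objective. Their schedule for this example has order $1/t$, which the proposition does not address.

## 6 Conclusion

The step sizes for which MECO converges are determined by how quickly the model concentrates as its parameter grows, and hence by the dimension of the data. We have not decided the single value $a=\rho/(1+\rho)$, nor whether Theorem 1 needs $cG^2<1$. The divergence results are asymptotic: from a good initial state, escape may be very unlikely under Theorem 2 and very slow under Theorem 3.

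## A Analysis

Throughout, $C$ and $\kappa$ are positive constants that may change between lines. They may depend on the model, the step-size parameters and the initial state, but not on time. We write $\mathcal F_t$ for the history up to step $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

We use the theorem of Robbins & Siegmund (1971) in the following form. Let $V_t,J_t\ge0$ be $\mathcal F_{t-1}$-measurable, and suppose $\mathbb E_tV_{t+1}\le(1+\alpha_t)V_t-J_t+\alpha_t$ with summable constants $\alpha_t\ge0$. Then almost surely $V_t$ has a finite limit and $\sum J_t<\infty$.

### A.1 Preliminaries

Let $\theta_t^+$ be the trajectory obtained by deleting the noise term from $g_t$. That is, $\theta_t^+=\theta_1+\sum_{i<t}\eta_iv_i^+$, where $v_0^+=-v_0$ and $v_i^+=(1-\beta_i)v_{i-1}^++\beta_i\phi(x_i)$. Unrolling the momentum gives
$$\theta_t=\theta_t^+-c\sum_{i<t}A_{i,t}\,s_i\,\phi(z_i),\qquad A_{i,t}=\sum_{j=i}^{t-1}\beta_j\prod_{l=i+1}^{j}(1-\beta_l).\tag{4}$$
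The coefficient $A_{i,t}$ is nondecreasing in $t$, and telescoping gives $0\le A_{i,t}\le1+\beta_i\le2$.

The sequence $v_i^+$ is bounded, and $\gamma_iv_i^+=\gamma_i\phi(x_i)-(1/b-\gamma_i)(v_i^+-v_{i-1}^+)$. Summation by parts yields $\theta_t^+=c\sum_{i<t}\gamma_i\phi(x_i)+O(1)$. Since $\sum(\gamma_i/\Gamma_i)^2\le\sum i^{-2}<\infty$, Kolmogorov's strong law applies. Thus
$$\|\theta_{t+1}^+-\theta_t^+\|\le C\gamma_t,\qquad \theta_t^+/\Gamma_t\to c\mu\quad\text{a.s.}\tag{5}$$
For $\beta_t\equiv1$, both (4) and (5) hold directly, with $A_{i,t}=1$.

Finally, for $i<t$ we have $u_t\ge\gamma_iw_i\prod_{l=i+1}^t(1-\gamma_l)$ and $\gamma_t\le\gamma_i$. Hence
$$\log s_t\le\log(w_t/w_i)+C(\Gamma_t-\Gamma_i).\tag{6}$$

### A.2 Proof of Theorem 1

**Lemma 1.** On every sample path, $\|\theta_t\|+\|v_t\|\le C\Gamma_t$.

*Proof.* Let $M_t=\sum_{i\le t}s_i$. Summing (1) gives $M_t\le\log u_t+C\Gamma_t$. As $u_t$ is a convex combination of $u_0,w_1,\dots,w_t$, we have $\log u_t\le C+G\max_{i\le t}\|\theta_i\|$. By (4) and (5),
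$$\max_{i\le t}\|\theta_i\|\le C\Gamma_t+cG\sum_{i\le t}(1+\beta_i)s_i\le C\Gamma_t+cGM_t .$$
Therefore $(1-cG^2)M_t\le C\Gamma_t$. The claim follows, since also $\|v_t\|\le C+bGM_t$. ∎

Define $\epsilon_t=\gamma_t\big[(1+\|\theta_t\|)^\rho+\|v_{t-1}\|\big]$. Lemma 1 and the condition on $a$ give the deterministic bound
$$\gamma_t\le\epsilon_t\le C\gamma_t(\Gamma_t^\rho+\Gamma_t)\to0.\tag{7}$$

Next let
$$\nu_t=\log\big((1-\gamma_t)u_{t-1}\big),\qquad \xi_t(z)=\gamma_te^{-\nu_t}w(z;\theta_t),\qquad \sigma_t=\frac{\xi_t}{1+\xi_t},$$
so that $s_t=\sigma_t(z_t)$. We drop the index $t$ where possible, and write $v=v_{t-1}$ and $\langle f\rangle=\gamma_t^{-1}\mathbb E_qf$. Define
$$m=\langle\sigma\rangle,\qquad P=\langle\log(1+\xi)\rangle,\qquad r=\langle\xi\rangle=Z(\theta_t)e^{-\nu},$$
$$Q=\gamma^{-2}\,\mathbb E_{z,z'\sim q}\big[-\log\big(1-\sigma(z)\sigma(z')\big)\big],\qquad \bar g=\mathbb E_tg_t=\langle\sigma\phi\rangle-\mu ,$$
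where $z,z'$ are independent. Let $\xi^*$ and $\sigma^*$ be the essential suprema of $\xi$ and $\sigma$. Note that
$$Q\ge m^2,\qquad m\le P\le r\le m/(1-\sigma^*).\tag{8}$$
The difference $P-m$ is the lost mass described in Section 3.

**Lemma 2.** The following hold.

(a) $\sigma^*\le C\epsilon m$ and $P-m\le C\epsilon Q$.

(b) $\|\bar g-\nabla\mathcal L(\theta_t)\|\le G|m-1|+C\epsilon m$.

(c) If $C\epsilon\le\lambda<1$, then $P-\log r\ge\lambda^{-1}\log(1+\lambda r)-\log r\ge1-\lambda$.

*Proof.* Apply Assumption 2 in the direction of $\theta_t$ (any direction if $\theta_t=0$) at depth $1/(1+\|\theta_t\|)$. With $\kappa_1=e^{-1-2B}$, it gives
$$q(\xi\ge\kappa_1\xi^*)\ge\kappa\gamma/\epsilon .\tag{9}$$
On this set also $\sigma\ge\kappa_1\sigma^*$. Hence $\sigma^*\le C\epsilon m$ and $\xi^*\le C\epsilon r$.

(a) If $\xi^*\le1$, then $\log(1+\xi)-\sigma\le\xi\sigma\le2\sigma^*\sigma$. So $P-m\le2\sigma^*m\le C\epsilon Q$. If $\xi^*>1$, then whenever $\xi'=\xi(z')\ge\kappa_1\xi^*$,
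$$-\log(1-\sigma\sigma')=\log\Big(1+\frac{\xi\xi'}{1+\xi+\xi'}\Big)\ge\log\Big(1+\frac{\kappa_1\xi}3\Big)\ge\frac{\kappa_1}3\log(1+\xi).$$
With (9), this gives $P\le C\epsilon Q$.

(b) We have $\nabla\mathcal L(\theta_t)=\langle\xi\phi\rangle/r-\mu$. Moreover $\sigma/m\ge(1-\sigma^*)\xi/r$ and $\langle\sigma/m\rangle=\langle\xi/r\rangle=1$, so $\langle|\sigma/m-\xi/r|\rangle\le2\sigma^*$. Thus $\langle|\sigma-\xi/r|\rangle\le|m-1|+2\sigma^*$, and (b) follows.

(c) Since $\xi\le\lambda r$, concavity gives $\log(1+\xi)\ge\frac{\xi}{\lambda r}\log(1+\lambda r)$, which proves the first inequality. For the second, concavity gives
$$\log(1+\lambda r)\ge(1-\lambda)\log\frac1{1-\lambda}+\lambda\log r\ge\lambda(1-\lambda)+\lambda\log r.\qquad∎$$

For a small constant $\alpha>0$, define
$$V_t=P_t+\nu_t-\mu^\top\theta_t+\frac c{2b}\|v_{t-1}\|^2-\alpha\,v_{t-1}^\top\nabla\mathcal L(\theta_t)-\mathcal L^*,$$
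$$F_t=(Q_t-2m_t+1)+\|v_{t-1}\|^2+\|\nabla\mathcal L(\theta_t)\|^2 .$$
By (8), $Q-2m+1\ge(m-1)^2$ and $m^2\le Q\le2(1+F)$.

**Lemma 3.** For small $\alpha$ and all large $t$, $\;\mathbb E_tV_{t+1}\le V_t-\kappa\gamma_tF_t+C\gamma_t^2$.

*Proof.* Let $\mathcal E$ denote any quantity of the form $C\gamma\epsilon(1+F)$. We have $\mathbb E_ts_t=\gamma m$ and $\mathbb E_t[-\log(1-s_t)]=\gamma P$. So Lemma 2(a) gives
$$\mathbb E_ts_t^2\le2\gamma(P-m)\le\mathcal E.\tag{10}$$
We also use $\mathbb E_tv_t=v+b\gamma(\bar g-v)$, $\;\|\bar g\|\le G(m+1)$ and $\|v_t\|\le\|v\|+C$.

*The term $P$.* Let $\delta=1/\gamma_{t+1}-1/\gamma_t\in[0,C]$. The updates give $\xi_{t+1}=(1-s_t)\,\xi\,e^{\chi}$, where
$$\chi(z)=-\log\big(1+\gamma(\delta-1)\big)-c\gamma\,v_t^\top\phi(z).$$
Here $|\chi|\le D:=C\gamma(1+\|v\|)\le C\epsilon$, so $D\le1$ for large $t$. Put $\tilde\sigma=(1-s_t)\sigma/(1-s_t\sigma)$, which lies in $[(1-s_t)\sigma,\sigma]$. Then
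$$
\begin{aligned}
\log(1+\xi_{t+1})&=\log(1+\xi)+\log(1-s_t\sigma)+\log\big(1+\tilde\sigma(e^\chi-1)\big)\\
&\le\log(1+\xi)+\log(1-s_t\sigma)+\sigma\chi+s_t\sigma D+\sigma D^2 .
\end{aligned}
$$
Apply $\mathbb E_t\langle\cdot\rangle$. The second term gives $-\gamma Q$. The third gives at most $\gamma(1-\delta)m-c\gamma\,v^\top(\bar g+\mu)+\mathcal E$. The last two give $\gamma m^2D+mD^2\le\mathcal E$. Now $P_{t+1}=(1+\gamma\delta)\langle\log(1+\xi_{t+1})\rangle$, and $\gamma\delta(P-m)\le\mathcal E$ by (10). Therefore
$$\mathbb E_tP_{t+1}-P\le\gamma\big[m-Q-c\,v^\top(\bar g+\mu)\big]+\mathcal E .$$

*The next three terms.* By (1), (10) and $\gamma\|g_t\|\le G(s_t+\gamma)$,
$$
\begin{aligned}
\mathbb E_t\nu_{t+1}-\nu=\gamma P+\log(1-\gamma_{t+1})&\le\gamma(m-1)+\mathcal E,\\
-\mu^\top\mathbb E_t(\theta_{t+1}-\theta_t)&\le c\gamma\,\mu^\top v+\mathcal E,\\
\tfrac c{2b}\big(\mathbb E_t\|v_t\|^2-\|v\|^2\big)&\le c\gamma\,v^\top(\bar g-v)+\mathcal E .
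\end{aligned}
$$
The four bounds add up to $-\gamma\big(Q-2m+1+c\|v\|^2\big)+\mathcal E$.

*The cross term.* By smoothness, the increment of $-v_{t-1}^\top\nabla\mathcal L(\theta_t)$ is at most
$$-b\gamma(g_t-v)^\top\nabla\mathcal L(\theta_t)+c\gamma G^2\|v_t\|^2 .$$
By Lemma 2(b), (10) and Young's inequality, its conditional mean is at most
$$-\tfrac b2\gamma\|\nabla\mathcal L(\theta_t)\|^2+C\gamma\big((m-1)^2+\|v\|^2\big)+\mathcal E .$$
For small $\alpha$ we conclude that $\mathbb E_tV_{t+1}\le V_t-\kappa\gamma F+\mathcal E$.

*Absorbing the error.* If $\|\theta_t-\hat\theta\|\le1$ and $\|v\|\le1$, then $\epsilon\le C\gamma$. Otherwise $F\ge\kappa$, because convexity bounds $\|\nabla\mathcal L\|$ away from zero outside that ball. In both cases $\mathcal E\le C\gamma^2+C\gamma\epsilon F$, and (7) finishes the proof. ∎

We now prove the theorem. We have $\nu_t-\mu^\top\theta_t=\mathcal L(\theta_t)-\log r_t$ and $\|\nabla\mathcal L\|^2\le2G^2(\mathcal L-\mathcal L^*)$. After decreasing $\alpha$ if necessary,
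$$V_t\ge\tfrac12\big(\mathcal L(\theta_t)-\mathcal L^*\big)+\tfrac c{4b}\|v_{t-1}\|^2+(P_t-\log r_t).\tag{11}$$
By Lemma 2(c) and (7), the last term is at least $1-o(1)$, so $V_t\ge0$ for large $t$. By Robbins–Siegmund, $V_t$ converges and $\sum\gamma_tF_t<\infty$.

Hence $F_t\to0$ along a subsequence. Along it, $\theta_t\to\hat\theta$, $v_{t-1}\to0$ and $m_t\to1$. Lemma 2(a) and (8) then give $P_t,r_t\to1$. So the limit of $V_t$ is $1$.

Now (11) forces $\theta_t\to\hat\theta$, $v_t\to0$ and $P_t-\log r_t\to1$ along the whole sequence. By Lemma 2(c), $r_t$ stays in a compact subset of $(0,\infty)$. Letting $\lambda\downarrow0$ there shows that each limit point satisfies $r-\log r\le1$. Thus $r_t\to1$ and $u_t\to Z(\hat\theta)$. ∎

### A.3 Proof of Theorem 2

We condition on a sequence $(x_t)$ satisfying (5), and start from $\theta_1+R\mu$ with $R\ge0$. "Large $T$" may depend on this sequence. Neither it nor any constant depends on $R$. Define
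$$S_t=R+c\Gamma_t,\qquad K_t=\sum_{i<t}s_i\|\phi(z_i)\|,\qquad L_t=\Gamma_t+\sum_{i<t}\|\theta_{i+1}-\theta_i\| .$$
By (4), (5) and the monotonicity of $A_{i,t}$,
$$\|\theta_t-S_t\mu\|\le o(\Gamma_t)+2cK_t,\qquad L_t\le C\Gamma_t+c\sum_{i<t}A_{i,t}s_i\|\phi(z_i)\| .\tag{12}$$

Call $t$ *good* if $K_t\le\varepsilon_0S_t$; this event lies in $\mathcal F_{t-1}$. By (12), we can fix $\varepsilon_0>0$ so that at every large good time, $\|\theta_t-S_t\mu\|\le\|\mu\|S_t/2$ and the upper cap bound holds in the direction of $\theta_t$. At good times we also have $L_t\le CS_t$.

**Lemma 4.** There is $\lambda\in(0,1-a)$ such that for all large $T$,
$$\mathbb E_T\sum_{T\le t<2T}s_t\|\phi(z_t)\|\,\mathbf 1\{t\text{ good}\}\le CT^\lambda .$$

*Proof.* Let $n=\lceil T^{\rho/(1+\rho)}\rceil$ and $\ell=S_TT^{-1/(1+\rho)}$. Since $1-a>1/(1+\rho)$, $\ell$ grows at least polynomially in $T$.

We cover the good times in $[T,2T)$ by blocks. A block starts at the first good time $\tau$ not yet covered. It consists of the times $t<2T$ with $\tau\le t<\tau+n$ and $L_t\le L_\tau+\ell$. Consecutive starts differ by at least $n$ in time or by more than $\ell$ in $L$, and $L_\tau\le CS_T$ at every start. So the number of blocks is at most
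$$1+T/n+CS_T/\ell\le CT^{1/(1+\rho)} .$$

Fix a block. Let $\mathbf e=\theta_\tau/\|\theta_\tau\|$ and $Y_j=h(\mathbf e)-\mathbf e^\top\phi(z_{\tau+j})$. Since $\tau-1$ is a stopping time, the $Y_j$ are i.i.d. given $\mathcal F_{\tau-1}$. They lie in $[0,2G]$ and satisfy $\kappa y^\rho\le\Pr(Y_j\le y)\le Cy^\rho$ on that interval. If $j\ge1$ and $\tau+j$ is in the block, (6) gives
$$\log s_{\tau+j}\le C\ell-\|\theta_\tau\|\Big(Y_j-\min_{i<j}Y_i\Big).$$
Thus $s_{\tau+j}\le e^{-\ell}$ unless $Y_j\le\min_{i<j}Y_i+CT^{-1/(1+\rho)}$. This exception has conditional probability at most
$$C\,\mathbb E\min_{i<j}Y_i^\rho+CT^{-\rho/(1+\rho)}\le C\int_0^\infty e^{-\kappa jy}\,dy+\frac Cn\le\frac Cj .$$
The expected sum of the shares in a block is therefore at most $1+C\log n+ne^{-\ell}\le C\log T$. Any $\lambda$ strictly between $1/(1+\rho)$ and $1-a$ now works. ∎

**Lemma 5.** On the event $K_T\le\varepsilon_0S_T/2$, the conditional probability of (2) given $\mathcal F_{T-1}$ is at least $1-o(1)$ as $T\to\infty$, uniformly in $R$.

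*Proof.* Take $\lambda<\lambda'<1-a$. For $j\ge0$, consider the sum in Lemma 4 over $[2^jT,2^{j+1}T)$. By Markov's inequality, with conditional probability at least $1-CT^{\lambda-\lambda'}$ this sum is at most $(2^jT)^{\lambda'}$ for every $j$. On that event, if $T,\dots,t-1$ are good, then
$$K_t\le K_T+Ct^{\lambda'}\le\varepsilon_0S_t$$
for large $T$. By induction all $t\ge T$ are good. Hence $K_t=o(\Gamma_t)$, and (12) gives (2). ∎

For fixed $T$ we have $K_T\le\sum_{i<T}\|\phi(z_i)\|$, while $S_T\to\infty$ as $R\to\infty$. Lemma 5 and dominated convergence over $(x_t)$ prove the claim about large $R$. For $R=0$ we need one more lemma.

**Lemma 6.** For all large $T'$, the event $K_{T'}\le\varepsilon_0S_{T'}/2$ has positive probability.

*Proof.* We draw each $z_t$ from $q$ conditioned on a set of positive measure determined by the past. Over a finite horizon, the resulting law is absolutely continuous with respect to the true one. So it suffices to prove the bound for this steered process.

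Since $k\ge2$ and $\mathcal H$ has interior, the support of $\phi$ is not contained in the line through $\mu$. Hence there is a vector $\mathbf f$ with
$$\mathbf f^\top\mu=1,\qquad q(\mathbf f^\top\phi\le-1)>0.\tag{13}$$
Let $\mathcal H$ contain the ball of radius $2\delta$ around $\mu$. For a small $\omega\in(0,1)$ and a large $T$, steer as follows.

- For $t<T$, condition on $\mathbf f^\top\phi(z_t)\le-1$.
- Call $t\ge T$ a *reset* if $t=T$, or if $L_t>(1+\omega)L_\tau$ for the preceding reset $\tau$. At a reset, condition on $\theta_t^\top(\phi(z_t)-\mu)\ge\delta\|\theta_t\|$.
- At all other times, condition on $\theta_t^\top(\phi(z_t)-\mu)\le0$.

For $t\ge T$, let $I_t=\sum_{i<T}A_{i,t}s_i$ and $N_t=\sum_{T\le i<t}s_i$. By (4), (5) and (12),
$$\mathbf f^\top\theta_t\ge\tfrac c2\Gamma_t+cI_t-CN_t,\qquad L_t\le C(\Gamma_t+I_t+N_t).$$
So $N_t\le\sqrt{\Gamma_t}$ implies $\|\theta_t\|\ge\kappa_2L_t$, with $\kappa_2>0$ independent of $\omega$ and of large $T$.

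Suppose that $N_i\le\sqrt{\Gamma_i}$ for all $i\in[T,t]$. If $i\in[T,t]$ is not a reset and $\tau$ is the preceding reset, (6) gives
$$\log s_i\le2B+(C\omega-\delta\kappa_2)L_\tau\le2B-\delta\kappa_2\Gamma_i/4$$
for small $\omega$, because $L_\tau\ge\Gamma_i/2$. As $a<1$, these shares have a bounded sum. Since $\gamma_1\le L_i\le Ci$, there are at most $C\log t$ resets up to time $t$. Thus $N_{t+1}\le C\log t\le\sqrt{\Gamma_{t+1}}$ for large $T$.

By induction, $K_t\le GT+C\log t=o(\Gamma_t)$, which proves the lemma. ∎

Lemmas 5 and 6 show that (2) has positive conditional probability for almost every $(x_t)$. The argument used only (4)–(6), so it covers $\beta_t\equiv1$ as well. ∎

### A.4 Proof of Theorem 3

Here we do not condition on $(x_t)$. With constant steps, $g_t$, $v_t$ and $\theta_{t+1}-\theta_t$ are bounded. Summing the recursion for $v_t$ gives, uniformly in $\tau$ and $n$,
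$$\theta_{\tau+n}-\theta_\tau=\sum_{\tau\le t<\tau+n}\big(\eta\,\phi(x_t)-c\,s_t\phi(z_t)\big)+O(1).\tag{14}$$

Let $\pi(y)=\sup_{\|\mathbf e\|=1}\Pr\big(|\mathbf e^\top(\phi(z)-\phi(z'))|\le y\big)$ for independent $z,z'\sim q$. Hyperplanes have mass zero and the unit sphere is compact, so $\pi(y)\to0$ as $y\downarrow0$.

Take $\mathbf e=\theta_\tau/\|\theta_\tau\|$, $y=\|\theta_\tau\|^{-1/2}$ and $1\le j<n$. By (6), $s_{\tau+j}\le e^{Cn-1/y}$ unless
$$\mathbf e^\top\phi(z_{\tau+j})\ge\max_{i<j}\mathbf e^\top\phi(z_{\tau+i})-y .$$
By exchangeability, this exception has conditional probability at most $1/(j+1)+j\pi(y)$. Hence for each $n$ there is $R_n$ such that
$$\mathbb E_\tau\sum_{\tau\le t<\tau+n}s_t\le2+\log n\qquad\text{whenever }\|\theta_\tau\|\ge R_n.\tag{15}$$

Take $\mathbf f$ from (13), and put $U_j=\mathbf f^\top\theta_{1+jn}$ for a large fixed $n$. This process has bounded increments. By (14) and (15), its conditional drift is at least $1$ whenever $|U_j|\ge H:=\|\mathbf f\|R_n$. We obtain three facts.

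1. From any state, $U$ reaches $[-H,\infty)$ almost surely, by the martingale strong law.
2. If $H'$ is large, then from $[H',\infty)$ the process stays above $H$ and tends to infinity with probability at least $1/2$, by Azuma's inequality.
3. From $[-H,\infty)$ it reaches $[H',\infty)$ with probability bounded below. Indeed, by (14) it suffices that $\mathbf f^\top\phi(x_t)\ge1$ and $\mathbf f^\top\phi(z_t)\le-1$ for a fixed number of consecutive steps.

So $\Pr(U_j\to\infty\mid\mathcal F_t)$ is bounded below by a positive constant for all $t$. Lévy's zero–one law gives $U_j\to\infty$, and hence $\|\theta_t\|\to\infty$, almost surely.

Now (15) eventually applies for every $n$. By the martingale strong law, $\limsup_t t^{-1}\sum_{i\le t}s_i\le(2+\log n)/n$ for every $n$, so this limit is zero. Then (14) gives $\theta_t/t\to\eta\mu$. ∎

### A.5 Proof of Corollary 1

On a closed manifold, fix a Riemannian metric and let $f_{\mathbf e}=h(\mathbf e)-\mathbf e^\top\phi\ge0$. These functions have uniformly bounded Hessians. Therefore $\{f_{\mathbf e}\le y\}$ contains a ball of radius $\kappa\sqrt y$ around a zero of $f_{\mathbf e}$, which gives Assumption 2 with $\rho=d/2$. For the same reason, $\|\nabla f_{\mathbf e}\|^2\le Cf_{\mathbf e}$.

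Almost every linear function restricts to a Morse function on a submanifold of $\mathbb R^k$ (Guillemin & Pollack, 1974, §1.7). An immersion is locally an embedding, so $f_{\mathbf e_0}$ is Morse for almost every $\mathbf e_0$. On the sphere this holds for every $\mathbf e_0$. For $\mathbf e$ near such an $\mathbf e_0$, the inverse function theorem and compactness show that $f_{\mathbf e}$ has boundedly many critical points, and that $\|\nabla f_{\mathbf e}\|$ is at least $\kappa$ times the distance to the nearest one. So $\{f_{\mathbf e}\le y\}$ lies in boundedly many balls of radius $C\sqrt y$, and has probability at most $Cy^{d/2}$.

On $[0,1]^d$, a cap of depth $y\le1$ contains a cube of side $y/\sqrt d$ at a maximizing vertex. All coordinates of $\mu$ are positive, so for $\mathbf e$ near $\mu/\|\mu\|$ the cap lies in a box of volume $\prod_i(y/\mathbf e_i)\le Cy^d$.

On a finite space, every cap has probability at least $\min_zq(z)>0$. ∎

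### A.6 Proof of Theorem 4

We use the standard co-coercivity argument in the joint variable. Let
$$\zeta_t=\big((\theta_t-\hat\theta)/\sqrt c,\ \log u_{t-1}-\log Z(\hat\theta)\big),\qquad \Phi_t=\big(\sqrt c\,\phi(z_t),\,-1\big),$$
and let $\hat w_t=w(z_t;\hat\theta)/Z(\hat\theta)$ and $y_t=\zeta_t^\top\Phi_t$. The function
$$f_t(y)=\log\Big(1+\frac{\gamma_t}{1-\gamma_t}\,\hat w_te^{y}\Big)$$
is increasing and $1$-Lipschitz, and $-\log(1-s_t)=f_t(y_t)$. With $\Delta_t=f_t(y_t)-f_t(0)$, equations (1) and (3) become
$$\zeta_{t+1}=\zeta_t-\Delta_t\Phi_t+\Xi_t,\qquad \Xi_t=\big(\sqrt c\,\gamma_t\phi(x_t),\ \log(1-\gamma_t)\big)-f_t(0)\Phi_t .$$
We have $\mathbb E\hat w_t^2<\infty$ and $\mathbb E[\hat w_t\Phi_t]=(\sqrt c\,\mu,-1)$. Hence $\|\mathbb E_t\Xi_t\|+\mathbb E_t\|\Xi_t\|^2\le C\gamma_t^2$. Also $\Delta_t^2\le y_t\Delta_t$ and $\|\Phi_t\|^2\le1+cG^2<2$. Expanding the square and using Young's inequality,
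$$\mathbb E_t\|\zeta_{t+1}\|^2\le(1+C\gamma_t^2)\|\zeta_t\|^2-\kappa\,\mathbb E_t[y_t\Delta_t]+C\gamma_t^2 .$$
By Robbins–Siegmund, $\|\zeta_t\|$ converges and $\sum\mathbb E_t[y_t\Delta_t]<\infty$.

For $\zeta_t$ in a bounded set, $y_t\Delta_t\ge\kappa\gamma_t\min\{1,\hat w_t\}\,y_t^2$. The matrix $\mathbb E[\min\{1,\hat w_t\}\Phi_t\Phi_t^\top]$ is positive definite because $\mathcal H$ has interior. So $\sum\gamma_t\|\zeta_t\|^2<\infty$, and the limit of $\|\zeta_t\|$ is zero. ∎

### A.7 Proof of Proposition 1

By symmetry let $\mu>0$. Here $\log w(z;\theta)=(\theta-\theta_q)z+\text{const}$. Relations (4)–(6) and (12) need only bounded training data, and Lemma 5 needs only (12) and Lemma 4. So it suffices to prove Lemmas 4 and 6 for this model.

Lemma 6 is immediate: with positive probability $|z_t|\le1/T'$ for all $t<T'$, and then $K_{T'}\le1$.

For Lemma 4, let $\Omega_T$ be the event that $|z_t-\theta_q|\le3\sqrt{\log T}$ for all $t\in[T,2T)$. Its complement has probability at most $2T^{-7/2}$, so by Cauchy–Schwarz it contributes $O(1)$ to the expectation.

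Use blocks with $n=T$ and $\ell=S_T/\log T$. There are at most $C\log T$ of them, and $\theta_\tau-\theta_q\ge\mu S_T/4$ at each start. On $\Omega_T$, for $j\ge1$ and $\tau+j$ in the block, (6) gives
$$\log s_{\tau+j}\le C\ell\sqrt{\log T}+(\theta_\tau-\theta_q)\Big(z_{\tau+j}-\max_{i<j}z_{\tau+i}\Big).$$
So $s_{\tau+j}\le e^{-\ell}$ unless $z_{\tau+j}\ge\max_{i<j}z_{\tau+i}-C/\sqrt{\log T}$.

The standard normal hazard rate at $x$ is at most $1+|x|$. Hence lowering a level $x$ with $|x|\le3\sqrt{\log T}$ by $C/\sqrt{\log T}$ multiplies the upper tail probability by at most a constant. The exception, intersected with $\Omega_T$, therefore has probability at most $C$ times that of a record, that is, at most $C/(j+1)$.

Each block thus contributes at most $C(\log T)^{3/2}$, and the total is $O\big((\log T)^{5/2}\big)$. So Lemma 4 holds with every $\lambda\in(0,1-a)$. ∎
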